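\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\HT}{\mathrm{H}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Angular Error Bounds for\\ Matrix Completion with Sparse Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the direction of one source from a single noisy snapshot by low-rank Toeplitz completion. Rajam\"aki, H\"uc\"umeno\u{g}lu, Sarangi and Pal proved that, with $P$ sensors and a signal-to-noise ratio of at least $25/P$, the angular error is at most $1.2/P$ for the uniform linear array and $8/P^2$ for the nested array. We give a short, self-contained proof in which each array requires one geometric series. For the nested array, this series makes up at least half of the terms of the \emph{squared} beampattern, so no case analysis of the side lobes is needed. The argument also lowers the required signal-to-noise ratio to $16/P$ and improves the nested array bound to $4/P^2$.
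\end{abstract}

\section{Introduction}

Sparse arrays such as the nested array \cite{pal2010} span an aperture of order $P^2$ with only $P$ sensors. Given enough snapshots, correlation-based methods turn this aperture into an angular resolution of order $1/P^2$ \cite{sarangi2023}. With a single snapshot, one can instead interpolate the missing sensors by matrix completion. For one source in bounded noise, Rajam\"aki, H\"uc\"umeno\u{g}lu, Sarangi and Pal \cite[Theorem~1]{rajamaki2024} showed that the angular error is then at most $1.2/P$ for the uniform linear array (ULA) and $8/P^2$ for the nested array, provided that $P\geq4$ is even and the signal-to-noise ratio (SNR) is at least $25/P$.

Most of the work in their proof, the only earlier one we know of, lies in bounding the side lobes of the nested array. The array is split into uniform subarrays in two different ways, and each splitting handles its own range of errors. One range also needs a cubic Taylor bound for the sine and a numerical estimate. A later study of the nested beampattern \cite{min2024} likewise works with the two subarrays and distinguishes several regimes.

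We replace this analysis by a count. The squared beampattern is a sum of $P^2$ terms of modulus one, indexed by pairs of sensors. For the nested array, at least half of them form a single geometric series, whose modulus is at most the reciprocal of the angular error. Consistency with the data forces the whole sum to be at least $3P^2/4$. The error is therefore at most $4/P^2$. We also prove the preliminary steps directly, without the Carath\'eodory decomposition and the singular value computation used in \cite{rajamaki2024}. No result from the references is assumed.

The reduction to a rank-one solution and then to the beampattern follows the plan of \cite{rajamaki2024}, as does the estimate for the ULA. That the nested array has consecutive differences is due to Pal and Vaidyanathan \cite{pal2010}. Separating a geometric series from a squared exponential sum, and bounding the other terms by their number, is a classical device for difference bases \cite{redei1949,leech1956}. Its closest relative in array processing that we know of is due to Mahdavifar, Rajam\"aki and Pal \cite[Theorem~2]{mahdavifar2024}, who count modular differences to bound the beampattern of Bose--Chowla arrays on a grid of angles. Our contribution is the observation that this device proves the theorem of \cite{rajamaki2024} in a few lines.

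\emph{Notation:} We index vectors in $\mathbb{C}^N$ by $0,\ldots,N-1$ and write $\bm{t}_{\mathbb{D}}$ for the restriction of $\bm{t}$ to an index set $\mathbb{D}$. For $t_0$ real, $\mathcal{T}(\bm{t})$ is the Hermitian Toeplitz matrix with first column $\bm{t}$. We set $\mathbb{U}_m\triangleq\{0,1,\ldots,m-1\}$.

\section{Signal model}\label{sec:model}

We use the model of \cite{rajamaki2024}. An array is a set $\mathbb{D}\subseteq\mathbb{U}_N$ of $P\geq2$ sensor positions, measured in half wavelengths. The ULA is $\mathbb{U}_P$, and for $P=2M$ the nested array is
\[
\mathbb{S}\triangleq\mathbb{U}_M\cup\{q(M+1)+M: q\in\mathbb{U}_M\}.
\]
For $\theta\in[-\frac{\pi}{2},\frac{\pi}{2})$, the steering vector $\bm{a}(\theta)\in\mathbb{C}^N$ has entries $e^{j\pi d\sin\theta}$, $d\in\mathbb{U}_N$. The measurement is
\[
\bm{y}=\alpha\bm{a}_{\mathbb{D}}(\theta)+\bm{n},\qquad \alpha>0,\quad\|\bm{n}\|_2\leq\epsilon,
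\]
and the SNR is $\rho\triangleq(\alpha/\epsilon)^2$, with $\rho=\infty$ if $\epsilon=0$. The array is interpolated by solving
\begin{equation}
\underset{\bm{t}\in\mathbb{C}^N}{\text{minimize}}\ \rank\mathcal{T}(\bm{t})\quad\text{s.t.}\quad\|\bm{y}-\bm{t}_{\mathbb{D}}\|_2\leq\epsilon,\quad\mathcal{T}(\bm{t})\succeq0.\tag{P1}\label{p:psd}
\end{equation}

\begin{proposition}[Form of the solutions, cf.\ {\cite[Proposition~1]{rajamaki2024}}]\label{prop:rank}
If $\rho>4/P$, then every solution of \eqref{p:psd} equals $\hat\alpha\bm{a}(\hat\theta)$ for some $\hat\alpha>0$ and $\hat\theta\in[-\frac{\pi}{2},\frac{\pi}{2})$.
\end{proposition}
\begin{proof}
The vector $\alpha\bm{a}(\theta)$ is feasible, and its Toeplitz matrix $\alpha\bm{a}(\theta)\bm{a}^{\HT}(\theta)$ has rank one. The zero vector is infeasible, since $\|\bm{y}\|_2\geq\alpha\sqrt{P}-\epsilon>\epsilon$. So a solution $\hat{\bm{t}}$ has $\mathcal{T}(\hat{\bm{t}})=\bm{v}\bm{v}^{\HT}$ with $\bm{v}\neq\bm{0}$. The diagonal is constant, so all $|v_i|^2$ equal one number $\hat\alpha>0$. The first subdiagonal is constant, so all ratios $v_{i+1}/v_i=v_{i+1}v_i^*/\hat\alpha$ equal one number of modulus one, which we write as $e^{j\pi\sin\hat\theta}$. Hence $\hat{\bm{t}}=v_0^*\bm{v}=\hat\alpha\bm{a}(\hat\theta)$.
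\end{proof}

The estimators studied in \cite{rajamaki2024} are those that return this angle $\hat\theta$. Their error is the wrap-around distance
\[
\Delta\triangleq\min_{k\in\mathbb{Z}}|\sin\hat\theta-\sin\theta+2k|\in[0,1].
\]
We write $\Delta_{\mathbb{D}}$ for the supremum of $\Delta$ over all directions $\theta$, all admissible noise vectors, and all solutions of \eqref{p:psd}.

\section{Squared beampattern and angular error}\label{sec:beam}

Let $H_{\mathbb{D}}(\omega)\triangleq\sum_{d\in\mathbb{D}}e^{j\pi d\omega}$, and assume $\rho>4/P$. The beampattern $|H_{\mathbb{D}}|$ is even and $2$-periodic, so $|\bm{a}_{\mathbb{D}}^{\HT}(\theta)\bm{a}_{\mathbb{D}}(\hat\theta)|=|H_{\mathbb{D}}(\Delta)|$.

Both $\alpha\bm{a}_{\mathbb{D}}(\theta)$ and $\hat\alpha\bm{a}_{\mathbb{D}}(\hat\theta)$ lie within $\epsilon$ of $\bm{y}$. The distance from $\alpha\bm{a}_{\mathbb{D}}(\theta)$ to the complex line spanned by $\bm{a}_{\mathbb{D}}(\hat\theta)$ is thus at most $2\epsilon$. By Pythagoras, the square of this distance is $\alpha^2\big(P-|H_{\mathbb{D}}(\Delta)|^2/P\big)$. Therefore
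\begin{equation}
|H_{\mathbb{D}}(\Delta)|^2\geq P^2-\frac{4P}{\rho}.\label{eq:lower}
\end{equation}

\section{Upper bounds on angular error}\label{sec:bounds}

One estimate bounds the beampatterns of both arrays from above.

\begin{lemma}[Consecutive exponents]\label{lem:run}
Let $0<\Delta\leq1$ and $z=e^{j\pi\Delta}$. If a list of integers $k_1,\ldots,k_m$, with repetitions allowed, contains $L$ consecutive integers, then
\[
|z^{k_1}+\cdots+z^{k_m}|\leq m-L+\frac{1}{\Delta}.
\]
\end{lemma}
\begin{proof}
Select one term for each of the $L$ consecutive integers. These terms form a geometric series of modulus
\[
\frac{|1-z^L|}{|1-z|}\leq\frac{1}{\sin(\pi\Delta/2)}\leq\frac{1}{\Delta},
\]
by concavity of the sine on $[0,\frac{\pi}{2}]$. Each of the other $m-L$ terms has modulus one.
\end{proof}

The following statement contains \cite[Theorem~1]{rajamaki2024}, since its hypothesis is weaker and both of its bounds are smaller.

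\begin{thm}\label{thm:main}
Suppose that $P=2M\geq4$ and $\rho\geq16/P$. Then, for every $N$ such that $\mathbb{U}_N$ contains the array,
\[
\Delta_{\mathbb{U}_P}\leq\frac{2}{\sqrt{3}\,P}<\frac{1.2}{P}
\qquad\text{and}\qquad
\Delta_{\mathbb{S}}\leq\frac{4}{P^2}.
\]
\end{thm}
\begin{proof}
Take any solution of \eqref{p:psd}. We may assume that its error $\Delta$ is positive, and we put $z=e^{j\pi\Delta}$. For either array, \eqref{eq:lower} gives $|H_{\mathbb{D}}(\Delta)|^2\geq\frac34P^2$.

\underline{ULA}: Lemma~\ref{lem:run} with $m=L=P$ gives $\frac{\sqrt3}{2}P\leq|H_{\mathbb{U}_P}(\Delta)|\leq1/\Delta$.

\underline{Nested array}: For $0\leq q<M$ and $0\leq r\leq M$, both $q(M+1)+M$ and $M-r$ belong to $\mathbb{S}$, and their difference is $q(M+1)+r$. Taking both orders, we see that the $P^2$ differences $d-d'$ with $d,d'\in\mathbb{S}$ include every integer of absolute value less than $M(M+1)$. These are $L=2M(M+1)-1\geq P^2/2$ consecutive integers. Lemma~\ref{lem:run} with $m=P^2$ gives
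\[
\frac34P^2\leq|H_{\mathbb{S}}(\Delta)|^2=\sum_{d,d'\in\mathbb{S}}z^{d-d'}\leq\frac12P^2+\frac1\Delta,
\]
and so $\Delta\leq4/P^2$.
\end{proof}

The nested geometry entered only through the number $L$. For \emph{any} array whose differences include $L$ consecutive integers, \eqref{eq:lower} and Lemma~\ref{lem:run} give in the same way
\begin{equation}
\Delta_{\mathbb{D}}\leq\frac{1}{L-4P/\rho}\qquad\text{whenever }\rho>\frac{4P}{L}.\label{eq:general}
\end{equation}
Proposition~\ref{prop:rank} applies here because $L\leq P^2$.

\section{Numerical example}

The ten-sensor nested array is $\{0,1,2,3,4,5,11,17,23,29\}$. Its differences cover $-29,\ldots,29$, so $L=59$. At $\rho=25/P$, the theorem of \cite{rajamaki2024} guarantees $\Delta_{\mathbb{S}}\leq0.08$, while Theorem~\ref{thm:main} gives $0.04$ and \eqref{eq:general} gives $1/43<0.024$. At $\rho=16/P$, where the earlier theorem does not apply, \eqref{eq:general} gives $1/34<0.030$.

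\section{Conclusions}

The angular error bounds of \cite{rajamaki2024} follow, with better constants, from one orthogonal projection and one geometric series estimate. Squaring the beampattern removes the need to treat the subarrays or the side lobe regions of the nested array separately. It also shows that the $1/P^2$ rate, at an SNR of order $1/P$, holds for every family of arrays with on the order of $P^2$ consecutive differences.

\end{document}
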